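# Approximate cross validation of Support Vector Machine in sublinear time for bounded data matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the data must be seen in order to tune the soft-margin Support Vector Machine (SVM) when the sample size $M$ is proportional to the dimension $N$. No population model is assumed. For every data matrix with bounded entries and operator norm $O(\sqrt N)$, we show that the cross validation curve can be approximated in time $o(MN)$, less than it takes to read the data. The number of folds is fixed, the tuning parameter lies in a bounded interval, and an arbitrarily small slack is allowed in the error rate and in the margin. At this cost it is in general impossible to find a direction correlated with the signal. The curve can also be recovered when bounded entries are revealed at random with any fixed positive probability, or when Gaussian noise of any fixed known variance is added. In these two settings the matrix may have any number of spikes of any size, provided the SVM is applied after its singular values are capped at order $\sqrt N$. The results follow from a deconvolution theorem for bounded nonlinear iterations of fixed length on an arbitrary matrix of bounded norm. Under Gaussian noise, examples show that the cap cannot be omitted and that the variance cannot grow as fast as $4\log N$. The guarantees are asymptotic, and their constants are not practical.

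**Keywords:** Cross validation, Deconvolution, Sublinear time, Support Vector Machine

## 1. Introduction

The performance of the Support Vector Machine (SVM) in high dimensions depends on its tuning parameter $\tau$. This is usually chosen by cross validation (CV), which trains the classifier repeatedly. It therefore seems that tuning must cost at least as much as training.

A toy example shows what is at stake. Take $M=N$ observations with entries $\pm1$ and class means $\pm\boldsymbol\mu$, where the coordinates of $\boldsymbol\mu$ are $\pm1/\sqrt N$ with random signs. Let $\theta$ be the angle between $\boldsymbol\mu$ and an estimated direction. The mean difference direction, which is the small $\tau$ limit of the SVM, has $\cos^2\theta\to1/2$. An algorithm that reads one entry in a thousand has $E\cos^2\theta\le0.004+2/N$ (Proposition 3). We will show that, for large $N$, such an algorithm can nevertheless report the CV curve of the SVM on the complete data.

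Huang (2017) proposed a way to tune without training. Under a spiked population model, he used the replica method to express the limiting angle through a few population parameters, and then estimated those parameters. His simulations show that the method can fail when the spiked assumption does, and he left more general populations for future work. Asymptotic descriptions have since been proved or extended in several models (Kammoun and Alouini, 2020; Huang and Yang, 2019; Yaakoubi et al., 2026). All of them need assumptions on the distribution. Approximate leave-one-out methods (Vapnik and Chapelle, 2000; Wang et al., 2018; Bellec, 2025) avoid repeated training, but they start from a fit to the complete data.

Sublinear algorithms are known at other scales. The classification algorithms of Clarkson et al. (2012) and Hazan et al. (2011) take time about $M+N$ times the inverse squared margin. In our regime the normalized margin is typically of order $N^{-1/2}$, so these bounds give no saving. Sampling methods for quadratic problems (Hayashi and Yoshida, 2016) resolve a form with bounded coefficients to accuracy $\varepsilon N^2$. The forms that matter here have size $N^{3/2}$.

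The closest results concern spectral quantities or specific distributions. Kong and Valiant (2018) estimate the accuracy of the best linear predictor from a sublinear number of observations. Their classification result assumes Gaussian features and a logistic model. Spectral sums can be estimated from sampled entries (Khetan and Oh, 2019) or approximate matrix products (Braverman et al., 2022), and free deconvolution recovers a spectral distribution from a noisy matrix (Arizmendi et al., 2020). The SVM is not a spectral function of the data, because it alternates matrix products with coordinatewise nonlinearities. Gorini et al. (2026) analyze polynomial iterations of this kind through limits of graph polynomials. For a general matrix of bounded norm, even the fourth empirical moment of the first matrix product may diverge.

This paper removes the population model altogether. Theorem 2 shows that the coordinate averages of a bounded iteration of fixed length, on any matrix of bounded norm, can be estimated from finitely many noisy products with that matrix. The noise levels may increase arbitrarily fast from one product to the next. Theorem 1 applies this to the SVM. For bounded entries and operator norm $O(\sqrt N)$, it gives approximate CV in sublinear time. With capped singular values, it also covers missing entries and measurement noise. We know of no earlier result of this kind for arbitrary matrices at this scale.

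Principal Component Analysis behaves differently. Enough added noise pushes a bounded spike below the threshold of Paul (2007) and Nadler (2008), and its presence can then no longer be tested consistently (Onatski et al., 2013). So the largest singular value of the clean data cannot be recovered, although the CV curve can.

Section 2 states the results and describes the method. Section 3 examines the assumptions, and Section 4 concludes. The proofs are in the appendices.

## 2. Method

### 2.1 Cross validation from partial data

Let $X=(x_{ij})$ be a deterministic $M\times N$ data matrix with labels $y_i\in\{+1,-1\}$. We write $\|\cdot\|$ for the Euclidean and operator norms. The positive constants $\Lambda\ge1$, $B$, $\kappa$, $\sigma$ and $p<1$ below are fixed and known.

**Assumption 1.** *We have $\Lambda^{-1}\le M/N\le\Lambda$. The labels are known, and $X$ is accessible in one of three ways.*

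* ***(Q) Queries.*** *$|x_{ij}|\le B$ and $\|X\|\le\kappa\sqrt N$. The algorithm may look up entries of its choice. It may perform at most $pMN$ operations, including look-ups.*
* ***(E) Missing entries.*** *$|x_{ij}|\le B$, and each entry is revealed independently with probability $p$.*
* ***(G) Gaussian noise.*** *$X$ is arbitrary. We observe $X+\sigma Z$, where $Z$ has independent $N(0,1)$ entries.*

Operations on real numbers, including elementary functions and random draws, have unit cost. Running time is restricted only in (Q).

Put $A_0=\operatorname{diag}(y)X/\sqrt N$. Let $A$, with rows $a_i^T$, be obtained from $A_0$ by replacing each singular value $s$ with $\min(s,\kappa)$. This cap changes nothing if $\|X\|\le\kappa\sqrt N$, and in particular in (Q). For entries bounded by $B$, it changes at most $B^2M/\kappa^2$ singular values.

For a training set $S$, let $w_{\tau,S}$ solve

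$$
\min_w\Big[\,\|w\|^2+\tau\sum_{i\in S}\ell(a_i^Tw)\Big].\tag{1}
$$

The hinge loss $\ell(t)=(1-t)_+$ gives the SVM in the normalization of Huang (2017). We allow any fixed convex 1-Lipschitz loss, such as the logistic loss or the loss of Distance Weighted Discrimination (Marron et al., 2007).

Let $\mathrm{Val}(\tau)$ be the minimum in (1) for the full sample, divided by $M$. Given a partition of the sample into folds $V_1,\dots,V_F$, define

$$
\mathrm{CV}_\tau(t)=\frac1M\sum_{f=1}^F\sum_{i\in V_f}1\{a_i^Tw_{\tau,V_f^c}\le t\}.
$$

Thus $\mathrm{CV}_\tau(0)$ is the usual CV error. The quantity $\mathrm{CV}_\tau(\varepsilon)$ also counts correct predictions with margin at most $\varepsilon$.

**Theorem 1.** *Fix $F$, $\ell$, $\varepsilon>0$ and one of the settings of Assumption 1. There are an integer $N_0$ and a randomized algorithm with the following property. For every $N\ge N_0$, every $X$ allowed in that setting, and all labels and folds, with probability at least $1-\varepsilon$ its output satisfies*

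$$
\mathrm{CV}_\tau(0)-\varepsilon\le\widehat{\mathrm{CV}}(\tau)\le\mathrm{CV}_\tau(\varepsilon)+\varepsilon,
\qquad
|\widehat{\mathrm{Val}}(\tau)-\mathrm{Val}(\tau)|\le\varepsilon
\tag{2}
$$

*for all $\tau\in[0,\Lambda]$. Here $\mathrm{CV}$ and $\mathrm{Val}$ refer to the capped matrix $A$.*

The function $\widehat{\mathrm{CV}}$ is piecewise constant. On the event (2), its minimizer satisfies

$$
\mathrm{CV}_{\hat\tau}(0)\le\min_{\tau\le\Lambda}\mathrm{CV}_\tau(\varepsilon)+2\varepsilon .
$$

Since $p$ and $\varepsilon$ are arbitrary, both may tend to zero slowly with $N$. In (Q) this gives vanishing slack in time $o(MN)$.

The rows of $X$ may be dependent, clustered or chosen by an adversary. The spiked model with fixed spikes and Gaussian noise has unbounded entries, but (Q) applies to it after truncation, as shown at the end of Appendix B.

### 2.2 Deconvolution of nonlinear iterations

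An *instance* consists of:

* an unknown $n\times n$ matrix $H$ and a fixed number of known auxiliary matrices, all of norm at most $\kappa$;
* known vectors $u_1,\dots,u_k\in[-1,1]^n$;
* a *noisy multiplier*, whose $r$-th call, on input $v_r$, returns $Hv_r+\zeta_r$.

We assume only that, conditionally on everything before the call,

$$
E\big[e^{t^T\zeta_r}\mid\text{past}\big]\le e^{s_r\|t\|^2/2}\quad\text{for all }t\in\mathbb R^n,
\qquad s_r=\sigma_r^2\|v_r\|^2/n .
\tag{3}
$$

An *operator* is a real noncommutative polynomial in $H$ and the auxiliary matrices, with coefficients that do not depend on the instance. Consider the noiseless iteration

$$
u_t=f_t(Q_tu_{t-1},u_1,\dots,u_{t-1}),\qquad k<t\le T.\tag{4}
$$

Each $Q_t$ is an operator, and each $f_t$ is a bounded continuous function applied coordinatewise.

**Theorem 2.** *Fix $\kappa$, the iteration (4), $\varepsilon>0$ and any sequence $\sigma_1,\sigma_2,\dots$ of positive numbers. There are a constant $C$ and a randomized procedure whose output $\hat m$ satisfies, on every instance,*

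$$
E\Big|\hat m-\frac1n\sum_{i=1}^nu_{T,i}\Big|\le\varepsilon+Cn^{-1/4}.
$$

*The procedure uses at most $C$ calls, $C$ products with auxiliary matrices, and $Cn$ other operations.*

The freedom in the noise levels is what makes the theorem useful. The total precision $\sum_r\sigma_r^{-2}$ can be as small as we wish, so the noise cannot be averaged away. In (Q), the running time is proportional to this precision times $MN$, up to $O(n)$.

The proof begins with a standard device: a polynomial is estimated without bias by using fresh noise for each factor (see, for example, Cesa-Bianchi et al., 2011). It remains to approximate (4) by polynomials, and there are two obstacles.

First, the coordinates of $Qu$ may have only two bounded moments. We therefore expand around a preliminary noisy estimate of $Qu$, so that only the error of that estimate matters.

Second, this error contains products of many noise variables. Its law need not be determined by its moments, as already happens for the cube of a Gaussian (Berg, 1988). However, the error is sub-Gaussian at the coordinates where its conditional variance is bounded. That variance is unknown, but it is built from diagonals of matrix products, and such diagonals are bounded whenever the factors are. This lets us show by induction that a cutoff on the variance can itself be approximated by polynomials.

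## 3. Checking the assumptions

The following examples mark the limits of Theorem 1.

**Proposition 3.**

*(a) Let $\boldsymbol\mu=\mu s/\sqrt N$, with $s$ uniform on $\{\pm1\}^N$ and $0<\mu\le\sqrt N$. For fixed labels and given $s$, let the $y_ix_{ij}$ be independent signs with means $\mu_j$. Suppose an algorithm reads at most $pMN$ entries and outputs a unit vector. Then the angle between that vector and $\boldsymbol\mu$ satisfies*

$$
E\cos^2\theta\le4p\mu^2M/N+2/N .
$$

*(b) If $A$ is replaced by the uncapped matrix $A_0$, Theorem 1 fails in (G) for the hinge loss, even for matrices of rank one with bounded entries.*

*(c) If $\sigma^2=4\log N$, Theorem 1 fails in (G) for the hinge loss, even for matrices of rank one with $\|X\|=O(\sqrt N)$.*

Part (a) separates tuning from training. With $o(MN)$ operations one can approximate the CV curve of these matrices, but one cannot find a direction correlated with the signal. Part (b) shows that strong spikes need some treatment, because the hinge objective can be almost flat along them. Part (c) shows that, for general matrices, a fixed noise level cannot be replaced by any positive power of $N$.

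## 4. Conclusion

The SVM can be tuned without being trained and without a population model. For proportional $M$ and $N$, bounded entries and operator norm $O(\sqrt N)$, approximate CV over a bounded range of $\tau$ costs asymptotically less than one pass over the data.

The proof nests many polynomial approximations and gives no useful bound on $N_0$, so we make no practical claim and report no simulations. We have not treated the hard-margin SVM or a growing number of folds. It also remains open whether the capped problem can be solved in sublinear time when strong spikes are present.

## Appendix A. Proof of Theorem 2

### A.1 Formulas and reachable vectors

A *procedure* is a finite list of steps, the same for all instances. Each step does one of the following:

* calls the multiplier;
* multiplies by an auxiliary matrix;
* draws a fresh standard Gaussian vector;
* replaces a vector by the constant vector of its mean;
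* applies a polynomial, a truncation, a sine or a cosine coordinatewise to earlier vectors.

The vectors so produced, together with $u_1,\dots,u_k$, are called *known*.

We build the procedure by appending steps. A *random vector* is a function of the instance and of the outcomes of the steps so far. It remains defined when steps are appended. Put

$$
|v|_q=\sup_{\text{instances}}\Big(\frac1n\sum_iE|v_i|^q\Big)^{1/q}.
$$

Call $v$ *tame* if $|v|_q<\infty$ for all finite $q$, and *bounded* if its entries are bounded by a constant. Limits are taken in every norm $|\cdot|_q$. Products of vectors are coordinatewise, $D(v)$ is the diagonal matrix of $v$, and $[v]_b$ is $v$ truncated to $[-b,b]$. Constants never depend on the instance.

A *formula* is a finite expression tree built by three rules.

1. A tame known vector is a formula.
2. The sum or product of two formulas is a formula.
3. If $u$ is a formula, $Q$ an operator and $c$ a known vector, then $Qu-c$ is a formula *provided it is tame*.

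Formulas are tame. In general they are not known, because they involve $H$.

Call $v$ *reachable* if the following holds. After any steps have been appended, and for any $q$ and $\varepsilon>0$, we can append further steps and then write a formula $u$ with $|v-u|_q\le\varepsilon$. Call $v$ *regular* if it is tame and $[v]_b$ is reachable for every $b$.

Formulas are reachable, and reachable vectors are tame. In the definition of reachability it is enough that $u$ be reachable, since $u$ can be approximated in turn. In particular, limits of reachable vectors are reachable.

**Lemma 1.**

*(a) Sums and products of reachable vectors are reachable. So is any continuous function of finitely many bounded reachable vectors.*

*(b) Tame known vectors are regular, and so are limits of bounded reachable vectors. Sums and products of regular vectors are regular.*

*Proof.* For (a), approximate the vectors one after another and use Hölder's inequality. The second claim then follows from the Weierstrass theorem.

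For (b), truncations of known vectors are known. If bounded reachable vectors $v_j$ converge to $v$, then $[v_j]_b$ is reachable by (a) and converges to $[v]_b$. Finally, $[v]_b\to v$ as $b\to\infty$ for every tame $v$. Hence a sum or product of regular vectors is a limit of bounded reachable vectors. ∎

### A.2 Conditional variances

A *chain* is a matrix

$$
J=Q_0D(z_1)Q_1\cdots D(z_l)Q_l,\qquad l\ge0,
$$

where the $Q_j$ are arbitrary operators and the *weights* $z_j$ are tame. Let $d(J)$ be the vector of diagonal entries of $JJ^T$. For $q\ge2$, put

$$
|J|_q=\sup_{\text{instances}}\big(n^{-1}E\operatorname{tr}(JJ^T)^{q/2}\big)^{1/q}.
$$

**Lemma 2.** *For a chain $J$, all the norms $|J|_q$ are finite and $d(J)$ is tame. If the weights are regular, then $d(J)$ is regular.*

*Proof.* Hölder's inequality for Schatten norms gives

$$
|J|_q\le C\prod_j|z_j|_{lq}.\tag{5}
$$

By Jensen's inequality, $((JJ^T)_{ii})^q\le((JJ^T)^q)_{ii}$. Hence $|d(J)|_q\le|J|_{2q}^2$. Since $d(J)_i$ is the squared norm of row $i$, we also have

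$$
|d(J)-d(J')|_q\le|J-J'|_{2q}\big(|J|_{2q}+|J'|_{2q}\big).
$$

Changing one weight at a time and using (5), we see that $d(J)$ depends continuously on the weights.

Suppose first that the weights are formulas. We use random probes, as in stochastic diagonal estimation (Bekas et al., 2007). Draw fresh standard Gaussian vectors $g_1,\dots,g_R$. Each intermediate vector in the computation of $Jg_j$ from right to left has the form $J'g_j$ for a chain $J'$. Its $i$-th coordinate is conditionally $N(0,d(J')_i)$, so it is tame. Thus $Jg_j$ is a formula. Moreover,

$$
\Big|\frac1R\sum_{j=1}^R(Jg_j)^2-d(J)\Big|_q=|d(J)|_q\,\big(E|\chi^2_R/R-1|^q\big)^{1/q},
$$

which tends to zero as $R\to\infty$. So $d(J)$ is reachable. By continuity, it is reachable whenever the weights are.

Now let the weights be regular, and let $J_b$ have the weights $[z_j]_b$. Then $d(J_b)$ is reachable. It is also bounded, because $\|J_b\|\le Cb^l$. Since $d(J_b)\to d(J)$, Lemma 1(b) applies. ∎

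### A.3 Noisy evaluation

The *noisy evaluation* of a formula works through its tree from the leaves and replaces every product with $H$ by a new call. At a sum or product, the first argument is evaluated completely before the second. Repeated subformulas are evaluated separately. Operators are applied monomial by monomial and factor by factor. The result is a known vector.

**Lemma 3.** *Let $u$ be a formula and $Q$ an operator, and let $\hat h$ be the noisy evaluation of $Qu$. Then*

$$
\hat h-Qu=\sum_rJ_r\zeta_r,\tag{6}
$$

*where $r$ runs over the calls of this evaluation. Each $J_r$ is a chain determined before call $r$. Its weights are subformulas of $u$ or tame known vectors. Each $s_r$ has bounded moments of all orders, and $\hat h-Qu$ is tame.*

*Proof.* The last claim follows from the others. Indeed, (3) gives

$$
E\big[|(J_r\zeta_r)_i|^q\mid\text{past}\big]\le\big(Cq\,s_r\,d(J_r)_i\big)^{q/2}\tag{7}
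$$

with an absolute constant $C$, and $d(J_r)$ is tame by Lemma 2.

Consider first the noisy application of an operator to a tame known vector. Its error is a sum of terms $Q'_r\zeta_r$, where $Q'_r$ is the part of a monomial that is still to be applied. By (3),

$$
E\big[(\|\zeta_r\|^2/n)^q\mid\text{past}\big]\le(Cqs_r)^q .
$$

Following a monomial factor by factor, we conclude that every $s_r$ has bounded moments.

We now induct on the tree of $u$, writing hats for noisy evaluations. A leaf has no error, and errors add at a sum. For a product,

$$
\hat u\hat v-uv=D(v)(\hat u-u)+D(\hat u)(\hat v-v).
$$

The vector $v$ is determined before the evaluation begins. The vector $\hat u$ is tame by induction, and it is known before any call made for $v$. So the required form is preserved.

When an operator $Q$ is applied, as in rule 3 or in the statement, the error is $Q(\hat u-u)$ plus the error of applying $Q$ to the tame known vector $\hat u$. Both have the required form. Subtracting a known vector adds no error. ∎

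### A.4 The induction

**Lemma 4.** *Let $u$ be a formula all of whose subformulas, including $u$, are regular. Let $Q$ be an operator and $c$ a known vector with $|Qu-c|_2<\infty$. Then $f(Qu-c)$ is reachable for every bounded continuous $f$.*

*Proof.* Start after any appended steps, and compute the noisy evaluation $\hat h$ of $Qu$. By Lemma 3, the vector $e=Qu-\hat h$ is tame, so it is a formula. With the notation of (6), put

$$
\rho=\sum_rs_r\,d(J_r).
$$

The weights of $J_r$ are regular, and the constant vector with entries $s_r$ is tame and known. By Lemmas 1 and 2, $\rho$ is regular.

Let $\chi_b:\mathbb R\to[0,1]$ be continuous, equal to one on $[0,b]$ and zero on $[2b,\infty)$. The vector $\chi_b(\rho)=\chi_b([\rho]_{2b})$ is reachable. Also,

$$
|e_i|\,1\{\rho_i\le2b\}\le\sum_r|(J_r\zeta_r)_i|\,1\{s_rd(J_r)_i\le2b\}.
$$

The $r$-th indicator on the right is determined before call $r$. Hence (7) gives

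$$
|\chi_b(\rho)\,e^j|_q\le\big(C_b\sqrt{jq}\big)^j,\qquad j\ge1,
$$

where $C_b$ does not depend on $j$ or $q$.

It follows that, for every real $t$, the Taylor series of $\chi_b(\rho)\cos(te)$ and $\chi_b(\rho)\sin(te)$ converge in every norm $|\cdot|_q$. Their partial sums are reachable, so their limits are. By Markov's inequality, $|1-\chi_b(\rho)|_q^q\le|\rho|_1/b$. Letting $b\to\infty$ shows that $\cos(te)$ and $\sin(te)$ are reachable.

We have $Qu-c=e+(\hat h-c)$, and $\hat h-c$ is known. By the addition formulas, every trigonometric polynomial of $Qu-c$ is reachable.

Given $a$ and $\delta$, extend $f$ from $[-a,a]$ to a continuous periodic function without increasing its supremum norm. Fejér's theorem gives a trigonometric polynomial $P$ with $\|P\|_\infty\le\|f\|_\infty$ and $|P-f|\le\delta$ on $[-a,a]$. Then

$$
|f(Qu-c)-P(Qu-c)|_q\le\delta+2\|f\|_\infty\big(|Qu-c|_2/a\big)^{2/q}.
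$$

The right side can be made arbitrarily small. ∎

**Lemma 5.** *Every formula is regular.*

*Proof.* Induct on the tree. Lemma 1(b) covers rules 1 and 2. Lemma 4, with $f$ a truncation, covers rule 3. The argument is not circular, because the new formulas introduced in the proofs of Lemmas 2 and 4 were only required to be reachable. ∎

*Proof of Theorem 2.* We show by induction that the bounded vectors $u_t$ are reachable. This is clear for $t\le k$.

Suppose it holds up to $t-1$, and choose a formula $u$ close to $u_{t-1}$. By Lemmas 4 and 5, $[Q_tu]_b$ is reachable. For $q\ge2$,

$$
\big|[Q_tu]_b-[Q_tu_{t-1}]_b\big|_q\le(2b)^{1-2/q}\big(C|u-u_{t-1}|_2\big)^{2/q}.
$$

Hence $[Q_tu_{t-1}]_b$ is reachable. By Lemma 1(a), so is $f_t([Q_tu_{t-1}]_b,u_1,\dots,u_{t-1})$. This vector differs from $u_t$ in at most $Cn/b^2$ coordinates, and $f_t$ is bounded. Letting $b\to\infty$ shows that $u_t$ is reachable.

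Finally, choose a formula $u$ with $|u-u_T|_1\le\varepsilon$, and output the mean of its noisy evaluation. By (6), the additional error is $\sum_rn^{-1}\mathbf1^TJ_r\zeta_r$. By (3), each term has second moment at most

$$
\frac1nE\big[s_r\|J_r\|^2\big]\le\frac1n\big(Es_r^2\big)^{1/2}\big(E\operatorname{tr}(J_rJ_r^T)^2\big)^{1/2}\le Cn^{-1/2}.
$$

The number of steps does not depend on the instance. Each step other than a matrix product costs $O(n)$. ∎

## Appendix B. Proof of Theorem 1

Put $n=M+N$ and

$$
H=\begin{pmatrix}0&A_0\\A_0^T&0\end{pmatrix},\qquad G=\psi(H),\qquad\psi(s)=\min(s^2,\kappa^2).
$$

Then $G$ is block diagonal, with upper block $AA^T$. We pad vectors in $\mathbb R^M$ with zeros.

**Step 1: a finite grid.** Let $\varphi$ equal one on $(-\infty,0]$ and zero on $[\varepsilon,\infty)$, and be linear in between. Replacing the indicator in $\mathrm{CV}_\tau$ by $\varphi$ gives a quantity $R(\tau)$ between $\mathrm{CV}_\tau(0)$ and $\mathrm{CV}_\tau(\varepsilon)$. It is enough to estimate $R$ and $\mathrm{Val}$ uniformly to within $\varepsilon$.

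The sum of losses in (1) is $\kappa\sqrt M$-Lipschitz in $w$. Strong convexity therefore gives

$$
\|w_{\tau,S}-w_{\tau',S}\|\le|\tau-\tau'|\,\kappa\sqrt M/2,\qquad w_{0,S}=0.
$$

So $R$ and $\mathrm{Val}$ are Lipschitz on $[0,\Lambda]$, uniformly in the data, and a fixed finite grid of values of $\tau$ suffices. There remain finitely many targets: one value of $\mathrm{Val}$ and $F$ terms of $R$ for each grid point. By Markov's inequality and a union bound, it suffices to estimate each with arbitrarily small expected error, outside an event of vanishing probability.

**Step 2: an iteration of fixed length.** Fix $\tau$ and $S$. Let $\ell_\delta$ be the convolution of $\ell$ with $N(0,\delta^2)$. It is convex and 1-Lipschitz, $\ell_\delta''$ is bounded, and $0\le\ell_\delta-\ell\le\delta$. By strong convexity, the minimizer $w^\delta$ of (1) with loss $\ell_\delta$ satisfies $\|w^\delta-w_{\tau,S}\|^2\le\tau M\delta/2$.

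Run gradient descent from zero on the smoothed problem, with step $\gamma=(2+\tau\kappa^2\|\ell_\delta''\|_\infty)^{-1}$. Its iterates are $w_t=(\tau/2)A^Tu_t$, where

$$
u_0=0,\qquad u_{t+1}=(1-2\gamma)u_t-2\gamma\,\mathbf1_S\,\ell_\delta'(\tau Gu_t/2).\tag{8}
$$

All entries of $u_t$ lie in $[-1,1]$, so (8) has the form (4) with $G$ in place of $Q_t$. The gradient step is a contraction with factor $1-2\gamma$. Thus

$$
\|w_T-w_{\tau,S}\|/\sqrt M\le\sqrt{\tau\delta/2}+(1-2\gamma)^T\tau\kappa/2 .
$$

Choose $\delta$ and then $T$ to make this as small as required.

The margins of $w_T$ form the vector $h=\tau Gu_T/2$, and $\|w_T\|^2=\tau u_T^Th/2$. The targets are therefore approximated arbitrarily well by

$$
\frac1M\sum_{i\in V_f}\varphi(h_i)\qquad\text{and}\qquad\frac\tau M\sum_{i\le M}\Big(\frac{u_{T,i}\,[h_i]_b}2+\ell([h_i]_b)\Big).\tag{9}
$$

The truncation costs $O(1/b)$ because $\|h\|^2=O(M)$. Up to the bounded factor $n/M$, each expression in (9) is the mean of one more iterate of the form (4).

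All the coordinatewise maps used are Lipschitz on the relevant range. Hence replacing $G$ by a matrix $Q$ with $\|Q-G\|\le\eta\le1$ changes (9) by at most $C\eta$. To apply Theorem 2, it remains to supply such an operator $Q$ and a noisy multiplier. We treat the targets in turn, each with the unused part of the sequence $\sigma_r$.

**Step 3: queries.** In (Q) we have $\|H\|\le\kappa$ and $G=H^2$, so we take $Q=H^2$ and need no auxiliary matrix. Fix rates $p_r>0$, and write the input of call $r$ as $v=(v',v'')\in\mathbb R^M\times\mathbb R^N$.

To estimate $(A_0v'')_i$ when $v''\ne0$, draw $j$ with probability $|v_j''|/\|v''\|_1$ and form $\|v''\|_1\operatorname{sign}(v''_j)(A_0)_{ij}$. This is unbiased and bounded by $B\|v\|$. Average $\lceil p_rN\rceil$ independent draws. Estimate each coordinate of $A_0^Tv'$ in the same way from $\lceil p_rM\rceil$ draws, each bounded by $B\sqrt{M/N}\,\|v\|$.

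Use independent draws for different coordinates. Hoeffding's lemma then gives (3) with $\sigma_r^2=B^2(1+\Lambda)/p_r$.

With the alias method for sampling, call $r$ costs at most $C_0(p_rMN+n)$ operations, where $C_0$ is absolute. Take $p_r=2^{-r-1}p/C_0$. The total cost is at most $pMN/2+Cn$, which is below $pMN$ for large $N$.

**Step 4: Gaussian noise.** Let $W$ be a matrix of independent Brownian motions, and put $U(t)=tX+W(t)$. Then $U(\sigma^{-2})$ has the law of $\sigma^{-2}(X+\sigma Z)$. Given this endpoint, the earlier path is a Brownian bridge whose law does not depend on $X$, so we can simulate it. Rescaled increments over consecutive intervals of lengths $2^{-r-1}\sigma^{-2}$ give independent observations

$$
X+2^{(r+1)/2}\sigma Z_r,\qquad r=0,1,2,\dots
$$

For $r\ge1$, use observation $r$ in place of $X$ to compute $Hv$. The error $\zeta_r$ is centered Gaussian. For $t=(t',t'')$, the variance of $t^T\zeta_r$ is

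$$
\frac{2^{r+1}\sigma^2}N\big\|t'v''^T+v't''^T\big\|_F^2\le\frac{2^{r+1}\sigma^2}N\|t\|^2\|v\|^2 .
$$

So (3) holds with $\sigma_r^2=2^{r+1}\sigma^2(1+\Lambda)$.

The norm of $H$ is now unrestricted. Build $L$ from observation $0$ as $H$ is built from $X$, and put $H_0=H-L$. By the standard bound on the norm of a Gaussian matrix, $\|H_0\|\le\beta:=2\sigma(1+\sqrt\Lambda)$ with probability tending to one. Condition on such an $L$. Subtracting $Lv$ from each answer gives a noisy multiplier for $H_0$.

The matrix $K=(L-2\mathrm i\beta I)^{-1}$ is known and has norm at most $1/(2\beta)$. Moreover,

$$
(H-2\mathrm i\beta I)^{-1}=\sum_{j\ge0}(-KH_0)^jK,\qquad\|KH_0\|\le1/2 .
$$

The function $\psi$ is continuous on $\mathbb R\cup\{\infty\}$. By the Stone–Weierstrass theorem, it is a uniform limit of real polynomials in the real and imaginary parts of $(s-2\mathrm i\beta)^{-1}$. Truncating the series above, we obtain a fixed real polynomial $Q$ in $H_0$, $\operatorname{Re}K$ and $\operatorname{Im}K$ with $\|Q-G\|\le\eta$. Apply Theorem 2 with unknown matrix $H_0$ and norm bound $\max(\beta,1/\beta)$.

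**Step 5: missing entries.** We reduce (E) to (G) by a minorization argument. Let $\sigma=B/p$, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put $g(t)=\min_{|x|\le B}\phi_\sigma(t-x)$. Then $\int g=P(|N(0,1)|>p)\ge1-p$. Put $\bar g=g/\int g$.

Replace each missing entry by a draw from $\bar g$. Replace each revealed entry $x$ by a draw from

$$
\big(\phi_\sigma(t-x)-(1-p)\bar g(t)\big)/p,
$$

which is a probability density. The resulting matrix has exactly the law of $X+\sigma Z$, and Step 4 applies. ∎

**The Gaussian spiked model.** The tolerance $\eta$ in Step 2 does not depend on $B$. So in (Q) we may truncate the entries at $B$ as they are read, provided this changes $A_0$ by sufficiently little in operator norm.

In the spiked model with fixed parameters, $X=\Theta+\Xi$, where $\Xi$ has independent centered Gaussian entries of common variance. Given the labels, each $\Theta_{ij}$ is Gaussian, and $\sum_jE\Theta_{ij}^2\le C$. Put $\pi(x)=x-[x]_B$. The entries of $\pi(\Xi)$ are independent and centered, and their second and fourth moments tend to zero as $B\to\infty$. By Latała (2005), $E\|\pi(\Xi)\|/\sqrt N\to0$ uniformly in $N$. Also,

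$$
|\pi(X_{ij})-\pi(\Xi_{ij})|\le|\Theta_{ij}|\,1\{|\Theta_{ij}|+|\Xi_{ij}|>B\}.
$$

By the Cauchy–Schwarz inequality, $E\|\pi(X)-\pi(\Xi)\|_F^2/M\to0$ as well. Thus a large fixed $B$ suffices with probability as close to one as we wish.

## Appendix C. Proof of Proposition 3

**(a)** Compare the given law with the law $P_0$ under which all entries are fair signs independent of $s$. Each new entry read adds at most $\mu^2/N$ to the relative entropy between the two joint laws of $s$ and the transcript. The total is at most $pM\mu^2$.

Under $P_0$, the output $w$ is independent of $s$. Hence $w^Ts$ is sub-Gaussian with variance proxy one, and $E_0\exp((w^Ts)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives

$$
E(w^Ts)^2\le4pM\mu^2+4\log\sqrt2 .
$$

The claim follows because $\cos^2\theta=(w^Ts)^2/N$.

**(b)** Take $M=N$ divisible by 6, two equal folds, $\tau=1$ and $\sigma=2$. Let $y_ix_{ij}=\xi_i$ for all $j$. In each fold, let $\xi_i=1/2+t$ for one third of the points and $\xi_i=-1/4+t$ for the rest, where $t=\pm1/N$.

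The solution has the form $w=a\mathbf1/\sqrt N$. For $|a|\le1$, the training objective is $a^2+M/2-aMt/2$. By convexity, its global minimizer is $a=\pm1/4$. For $\varepsilon=1/20$ and large $N$, it follows that $\mathrm{CV}_1(0)=\mathrm{CV}_1(\varepsilon)$, with value $2/3$ when $t>0$ and $1/3$ when $t<0$.

The two matrices are at Frobenius distance 2. So the two observation laws are at total variation distance at most $1/\sqrt{2\pi}<0.4$. For one of the two matrices, any algorithm violates (2) with probability at least $0.3$.

**(c)** We use the usual Fourier construction for deconvolution lower bounds (compare Carroll and Hall, 1988). Let $g$ be the density proportional to $\big(\sin(\xi-1)/(\xi-1)\big)^4$. It has mean one and finite variance, and its Fourier transform is supported in $[-4,4]$.

For $\omega\ge5$, the functions $g_\pm(\xi)=g(\xi)(1\pm\sin\omega\xi)$ are densities with the same first two moments as $g$. Integration by parts gives

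$$
\int_{-\infty}^0g(\xi)\sin\omega\xi\,d\xi=-g(0)/\omega+o(1/\omega).
$$

So we can fix $\omega$ such that $g_+$ and $g_-$ give different mass to $(-\infty,0]$.

Take $M=N$ even, two equal folds and $\tau=1$. Let $y_ix_{i1}=\xi_i$ be independent with density $g_\pm$, and let all other entries vanish. For a suitable $\kappa$, we have $\|X\|\le\kappa\sqrt N$ with probability tending to one.

The solution is $w=a\sqrt Ne_1$, where $a$ converges in probability to the minimizer $a_\pm$ of $a^2+\tfrac12E_\pm(1-a\xi)_+$. The derivative of this function at zero is $-1/2$, so $a_\pm>0$. Hence $\mathrm{CV}_1(t)\to P_\pm(\xi\le t/a_\pm)$ in probability. For small $\varepsilon$, the two limiting intervals in (2) are disjoint.

Only the first column of the observation is informative. After multiplication by the labels, its entries have density $g_\pm*\phi_\sigma$. The Fourier transform of $g_+-g_-$ is bounded, has compact support and vanishes on $(-1,1)$. So these two densities differ by at most $Ce^{-\sigma^2/2}$ everywhere.

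Split the integral of their absolute difference at $|\xi|=e^{\sigma^2/6}$, and use Chebyshev's inequality on the outer part. Their $L^1$ distance is then at most $C(1+\sigma^2)e^{-\sigma^2/3}$. For $\sigma^2=4\log N$, this is $o(1/N)$. The total variation distance between the two observation laws therefore tends to zero, and (2) cannot hold with probability $1-\varepsilon$ under both. ∎
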